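# The Number of Rounds Needed by Parallel Commodity Decomposition for Traffic Equilibria with Private Route Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much can be gained in traffic assignment by solving nonlinear single-commodity subproblems in parallel. Each of $m$ commodities has a private set of admissible routes. In each round it may perform any computation and publish a message of polynomial length. For polynomial travel costs of degree $p$ with nonnegative coefficients, and any fixed relative error in the objective, the worst-case number of rounds is of exact order $m^{p/(p+1)}$. A Gauss-Seidel type method, by contrast, needs a number of sweeps that is independent of $m$. For affine costs, the optimal relative error after $k$ rounds is of order $m/k^2$. For $L$-Lipschitz costs and a set of total arc flows of diameter $D$, the optimal error is of order $LD^2\min\{1/k,m/k^2\}$. In this measure, no commodity-separable partial linearization method improves on the Frank-Wolfe algorithm by more than a constant factor while $k\le m$. The lower bounds hold for randomized methods. They use large route sets and networks whose size is polynomial in $m$ and $k$.

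**Keywords:** *Transportation, Decomposition, Lower Bounds*

## 1 Introduction

The feasible set of the traffic assignment problem is a Cartesian product with one factor per commodity, and the classical algorithms exploit this in two ways. The Frank-Wolfe algorithm treats all commodities at once, but its subproblems are linear and its progress tails off. Cyclic decomposition keeps the subproblems nonlinear, but treats the commodities one after another.

Partial linearization [14, 15] was designed to have both merits. Patriksson [18] gives its general form, in which the subproblem is defined by an almost arbitrary convex function $\Phi$. The subproblem splits by commodity whenever $\Phi$ does. Patriksson argues that such methods escape the tailing-off of the Frank-Wolfe algorithm, and closes by asking which convergence rates different choices of $\Phi$ produce.

In this paper we bound what all commodity-separable choices can achieve, provided that they learn about the route sets only through what the commodities report. For costs of degree $p$, we construct instances on which the relative error after $k$ parallel rounds is at least

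$$\frac{m^p}{2\,[32(k+1)]^{p+1}} .$$

We also give a method with separable subproblems that reaches any fixed relative error in $O(m^{p/(p+1)})$ rounds. For the usual quartic costs the answer is thus $\Theta(m^{4/5})$ rounds of $m$ subproblems each, whereas $O(m)$ subproblems solved in sequence suffice.

The closest earlier work is that of Grigoriadis and Khachiyan [9]. They determine, up to logarithmic factors, the number of iterations of parallel *price-directive* decomposition for min-max resource sharing. Other lower bounds for methods with linear subproblems are found in [10, 11, 12, 13]. These results do not cover the nonlinear subproblems of [18]. The multi-round lower bounds for distributed and finite-sum problems in [2, 16, 20] assume a span condition or a gradient or proximal oracle, and are expressed in smoothness or Lipschitz constants. Our bound places no condition on the local computations and concerns relative error. Distributed multicommodity flow methods with few rounds are known when routes are short [6]; the routes in our instances are long.

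The proof uses round elimination [17], in the form developed for allocation problems in [1, 3], where a relevant subinstance is hidden among independent copies. The new ingredient is the instance. It conceals from each commodity which of its arcs are shared with the others, and the network grows only polynomially with the number of rounds. This is what gives a polynomial lower bound; those of [1, 3] are at most logarithmic.

Section 2 describes the model and the class of methods. Section 3 proves the lower bound. Section 4 gives matching parallel methods and the comparison with sequential decomposition. Section 5 discusses the scope of the results.

## 2 The traffic equilibrium model and parallel decomposition

Consider a network with arc set $\mathcal A$ and $m$ commodities. Commodity $i$ has a fixed demand and a nonempty set $\mathcal R_i$ of admissible simple routes. Distributing the demand over these routes gives a polytope $\mathbf X_i\subset\Re_+^{\mathcal A}$ of commodity arc flows. The arc costs $t_a(f_a)$ are continuous, nonnegative and nondecreasing. The user equilibria are the solutions of

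$$[\mathbf{TAP}]\qquad \min\ T(\mathbf f)=\sum_{a\in\mathcal A}\int_0^{f_a}t_a(x)\,dx\qquad\text{s.t.}\quad \mathbf f=\sum_{i=1}^m\mathbf f_i,\quad \mathbf f_i\in\mathbf X_i .$$

We write $\mathbf f^*=\sum_i\mathbf f_i^*$ for a solution, $T^*$ for its value, and $D$ for the Euclidean diameter of the set $\sum_i\mathbf X_i$ of total arc flows. The costs are *of degree $p$* if every $t_a$ is a polynomial of degree at most $p$ with nonnegative coefficients. Throughout, $p\ge1$ is an integer and $q=p+1$.

With a separable function $\Phi=\sum_i\Phi_i$, the subproblem of [18, Section 4.1] at the current commodity flows $\bar{\mathbf f}$ consists of the $m$ independent problems

$$[\mathbf{PL}_i]\qquad \min_{\mathbf y\in\mathbf X_i}\ \Phi_i(\mathbf y,\bar{\mathbf f})+\Big[\mathbf t\Big(\sum_j\bar{\mathbf f}_j\Big)-\nabla_{\mathbf y}\Phi_i(\bar{\mathbf f}_i,\bar{\mathbf f})\Big]^{\mathrm T}\mathbf y .$$

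We study a larger class of methods.

**Definition 2.1** *In a $k$-round method with $b$-bit messages, the network, the costs and the demands are public, and $\mathcal R_i$ is known only to commodity $i$. In each round, all commodities simultaneously publish $b$ bits each. After round $k$, each commodity chooses a distribution of its demand over its routes. A commodity's messages and final choice may be arbitrary functions of its own route set, the public data, the messages of earlier rounds, and public or private random choices.*

One iteration of partial linearization takes one round. If commodity flows are exchanged in finite precision, this is immediate.

It also holds in exact arithmetic when $\Phi_i$ is determined by public information. Let $\mathbf y_i$ be the lexicographically smallest solution of $[\mathbf{PL}_i]$. By Carathéodory's theorem it can be represented using at most $|\mathcal A|+1$ routes, which take $|\mathcal A|(|\mathcal A|+1)$ bits to publish. Anyone can then recover $\mathbf y_i$ by solving $[\mathbf{PL}_i]$ over those routes. The starting flow costs one further round.

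All computations on published information are free. This includes line searches, simplicial decomposition master problems, and the choice of a new $\Phi$ from the whole history. The class therefore contains the Frank-Wolfe, Jacobi, block diagonal Newton and gradient projection methods, the methods of [7, 15], and their truncated and accelerated versions.

We will twice use the inequality

$$x^{d+1}-y^{d+1}-(d+1)y^d(x-y)\ \ge\ |x-y|^{d+1},\qquad x,y\ge0,\ d\ge1. \tag{2.1}$$

It follows by integrating $|z^d-y^d|\ge|z-y|^d$ between $y$ and $x$.

## 3 A lower bound for all parallel decomposition methods

### 3.1 The result

Let $\mathcal G_n$ have nodes $0,\dots,n$ and two parallel arcs from $j-1$ to $j$ for each $j$. One is a *main arc* with cost $t(f)=f^p$, and the other is a bypass with cost zero. Every commodity sends one unit from $0$ to $n$. A route is identified with the vector $\mathbf r\in\{0,1\}^n$ of main arcs that it uses.

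**Theorem 3.1** *Let $m\ge2$, $k\ge0$, $b\ge1$ and $K=k+1$. There is a constant $C_p$, depending only on $p$, such that the following holds whenever*

$$n\ \ge\ C_p\,m^4K^{2p+7}\ln(2mKb).$$

*For every $k$-round method with $b$-bit messages there are route sets in $\mathcal G_n$ with*

$$T^*\le \frac nq,\qquad D^2\le n\Big(36+\frac{2m}{K}\Big),$$

*on which the output $\mathbf f$ satisfies, with probability at least $0.9$,*

$$T(\mathbf f)\ \ge\ \frac nq\left(1+\frac{m^p}{2(32K)^{p+1}}\right). \tag{3.1}$$

For fixed $m$ and $k$, the messages may thus be exponentially long in $n$. The zero costs are inessential. Adding a sufficiently small multiple of $1+f^p$ to every arc cost makes all costs positive and strictly increasing, and changes $T$ uniformly by as little as we please.

The routes of each commodity will be the nodes of a tree. One path in the tree is called *true*. The true routes on level $l$ of all commodities pass through a common bottleneck, except on the last level, where they partition the main arcs. The true child of a true node abandons that node's bottleneck. Every other child, and each of its descendants, retains a fixed fraction of it.

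On its own, a commodity cannot tell the bottleneck from other arcs that its route has just acquired. It therefore needs one round to descend one level. Until the last level is reached, the flow has to be divided among at most $K$ bottlenecks.

### 3.2 The route sets

Put

$$\sigma=\frac1{4K},\qquad s=\frac{\sigma}{m},\qquad B=(120Km)^2b .$$

Each commodity has a complete $B$-ary tree with levels $0,\dots,K$. Its true path runs from the root to a uniformly random leaf, independently of all other choices. Each node has a label with one component per main arc. Given the true paths, the components for different arcs are independent and identically distributed, so we describe a single arc.

An *instruction* is an element of $\{0,1,*\}$. It acts on a bit $c$ by

$$c\triangleleft0=0,\qquad c\triangleleft1=1,\qquad c\triangleleft *=c .$$

A label component is a pair $(c,u)$ consisting of a bit and an instruction. The route of the node uses the arc if and only if $c\triangleleft u=1$.

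*True nodes.* The arc has an *owner* $o_0$, uniform on $\{1,\dots,m\}$. At each stage $l=0,\dots,K-1$ we make two independent choices.

1. With probability $\sigma$ the owner is redrawn, so that $o_{l+1}$ is uniform. Otherwise $o_{l+1}=o_l$.
2. With probability $s$ the arc is *marked*, and $\mu_l=1$. Otherwise $\mu_l=0$.

The *hidden instruction* $\xi_{il}$ of commodity $i$ is $*$ if there is no redraw, $1$ if the redraw selects $i$, and $0$ otherwise. The *visible instruction* $u_{il}$ is $1$ if the arc is marked, and $\xi_{il}$ otherwise. Put $u_{iK}=*$.

Let $c_{il}$ be the indicator of the event $o_l=i$, so that $c_{i,l+1}=c_{il}\triangleleft\xi_{il}$. The true node of commodity $i$ on level $l$ gets the component $(c_{il},u_{il})$.

For $l<K$, the law of $(\xi_{il},u_{il})$ does not depend on $i$ or $l$. Writing $(\xi,u)$ for a pair with this law, we have

$$\Pr(\xi=1)=s,\qquad\Pr(\xi=*)=1-\sigma,\qquad\Pr(u=1)=s(2-s),\qquad\Pr(u=*)=(1-\sigma)(1-s).$$

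Moreover, $u\ne1$ implies $\xi=u$.

*Other nodes.* These are labelled from their parents by the following *child rule*, with fresh randomness at each node. If the parent has the component $(c,u_0)$, draw $\xi'$ from the law of $\xi$ given $u=u_0$. The child gets $(c\triangleleft\xi',u')$, where $u'$ is an independent copy of $u$, or $u'=*$ if the child is a leaf.

Let $\mathbf r_v$ be the route of node $v$, and let $\mathcal R_i$ consist of the routes of all nodes in tree $i$. The true leaves use every main arc exactly once. Hence $T^*\le n/q$ for every outcome.

### 3.3 One round for each level

Let $Z_{il}$ be the full label of the true node of commodity $i$ on level $l$, and let $S_{il}$ be the labelled subtree rooted there. The true path is not indicated in $S_{il}$. Let $\Pi_l$ be the collection of all $Z_{i'l'}$ with $1\le i'\le m$ and $l'<l$.

**Lemma 3.1** *Given $\Pi_l$, $Z_{il}$ and the true paths, $S_{il}$ is distributed as a tree grown from $Z_{il}$ by the child rule alone.*

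**Proof** It suffices to check the true path, for one arc. Let $l\le j<K$. Condition on $o_0$, on all choices at stages before $j$, and on $u_{ij}$. These determine the arc's components of $\Pi_l,Z_{il},\dots,Z_{ij}$.

The stages are independent, so $\xi_{ij}$ has the law of $\xi$ given $u=u_{ij}$. Also, $u_{i,j+1}$ is an independent copy of $u$, or equals $*$ if $j+1=K$. Thus $Z_{i,j+1}$ arises from $Z_{ij}$ by the child rule. □

**Lemma 3.2** *Suppose that each commodity is given its labelled tree, and names one node after $k$ rounds of $b$-bit messages. The expected number of commodities that name their true leaf is at most $m/120$.*

**Proof** For $0\le l\le k$, define game $l$ as follows. The collection $\Pi_l$ is public, commodity $i$ receives $S_{il}$, and each commodity names a node after $k-l$ rounds. Let $\nu_l$ be the largest expected number of true leaves named. Randomization is allowed, but by averaging it does not increase $\nu_l$. We must bound $\nu_0$.

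In game $l$, let $Y_{i1},\dots,Y_{iB}$ be the subtrees at the children of the root of $S_{il}$, and let $J_i$ be the position of the true child. By Lemma 3.1, the $Y_{ij}$ are independent given $(\Pi_l,Z_{il})$, and $J_i$ is uniform and independent of $(\Pi_l,S_{il})$. Game $k$ has no rounds, so $\nu_k\le m/B$.

Let $l<k$. Fix an optimal deterministic strategy for game $l$, and let $M_i$ be the first message of commodity $i$. With mutual information measured in bits, the independence just noted gives

$$I(M_i;Y_{iJ_i}\mid \Pi_l,Z_{il},J_i)=\frac1B\sum_{j=1}^BI(M_i;Y_{ij}\mid\Pi_l,Z_{il})\le\frac1B\,I(M_i;Y_{i1},\dots,Y_{iB}\mid\Pi_l,Z_{il})\le\frac bB .$$

Let $P_i$ be the law of $M_i$ given $(\Pi_l,Z_{il},J_i,Y_{iJ_i})$. Let $Q_i$ be its law given $(\Pi_l,Z_{il})$, which is unchanged by also conditioning on $J_i$. By Pinsker's and Jensen's inequalities, the expected total variation distance between $P_i$ and $Q_i$ is at most $\sqrt{b/B}$.

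Let $W$ consist of $\Pi_l$, the true paths, and all $Z_{il}$ and $Y_{iJ_i}=S_{i,l+1}$. Given $W$, the subtrees $Y_{ij}$ with $j\neq J_i$ are grown independently from $Z_{il}$. Hence the first messages have conditional law $\prod_iP_i$. Replacing this by $\prod_iQ_i$ changes the joint law of $W$ and the messages by at most $m\sqrt{b/B}$ in total variation.

We now construct a strategy for game $l+1$, in which $\Pi_l$ and all $Z_{il}$ are public.

1. Using public randomness, draw uniform positions $J_i$ and messages $M_i\sim Q_i$, all independently.
2. Commodity $i$ places its input $S_{i,l+1}$ at position $J_i$. It privately draws the other $B-1$ subtrees from their conditional law in game $l$ given $(\Pi_l,Z_{il},J_i,Y_{iJ_i},M_i)$. If this condition has probability zero, it chooses them arbitrarily.
3. The commodities play the remaining $k-l-1$ rounds of the fixed strategy. Each names the node that this strategy prescribes, if it lies in $S_{i,l+1}$.

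Step 2 reproduces the correct conditional law of the other subtrees given $W$ and the first messages. The simulated game is therefore within total variation distance $m\sqrt{b/B}$ of game $l$. The number of true leaves named is at most $m$, so $\nu_l\le\nu_{l+1}+m^2\sqrt{b/B}$. Consequently

$$\nu_0\le \frac mB+km^2\sqrt{b/B}\le Km^2\sqrt{b/B}=\frac m{120}.\qquad\square$$

### 3.4 The congestion caused by the other routes

We return to a single arc and condition on the true paths. Write $r_v$ for the route bit of node $v$, and put

$$w=\sum_{l=0}^{K-1}(\mu_l-s).$$

Then $\mathrm Ew=0$ and $\mathrm E(|w|+w^2)\le2Ks+Ks=3/(4m)$.

**Lemma 3.3** *The route bits satisfy:*

(a) *$1/m\le\mathrm Er_v\le1/m+s$ for every node $v$;*

(b) *$\mathrm E(wr_v)\ge3s/16$ unless $v$ is a true leaf, in which case $\mathrm E(wr_v)=0$;*

(c) *$\mathrm E(r_vr_{v'})\le7/m^2+2s$ if $v$ and $v'$ belong to different commodities.*

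**Proof** (a) By Lemma 3.1 with $l=0$, all nodes on a given level have the same label distribution. The true node has mean route bit $1/m$ on level $K$, and $s+(1-s)/m$ on the other levels.

(b) Let $v$ belong to commodity $i$, and let $l$ be the level of the last true node on the path from the root to $v$. Then $r_v$ is a function of $(c_{il},u_{il})$ and fresh randomness. It is therefore independent of $\mu_j$ for each $j\ne l$. This settles the case $l=K$, and otherwise gives $\mathrm E(wr_v)=\mathrm{Cov}(\mu_l,r_v)$.

If $v$ is true, then $\mu_l=1$ implies $r_v=1$. The covariance is then $s(1-1/m)(1-s)\ge3s/16$.

Otherwise, let $c'=c_{il}\triangleleft\xi'$ be the bit of the first non-true node on the path. Its mean is $1/m$. Given $\mu_l=1$ we have $u_{il}=1$. In that case $\xi'=1$ with probability $1/(2-s)$, and $\xi'=*$ with probability $(1-\sigma)/(2-s)$. Since $c_{il}$ is independent of stage $l$,

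$$\mathrm{Cov}(\mu_l,c')=s\left(\frac{1+(1-\sigma)/m}{2-s}-\frac1m\right)=\frac{s(1-1/m)(1-s)}{2-s}.$$

The bit $r_v$ is obtained from $c'$ by at most $K-1$ further instructions. These are independent of one another and of $(\mu_l,c')$. All are distributed as $\xi$, except that the last may be distributed as $u$. Each multiplies the covariance by its probability of being $*$. Using $m\ge2$ and $2s\le\sigma$, we obtain

$$\mathrm{Cov}(\mu_l,r_v)\ge\frac s4(1-s)^2(1-\sigma)^{K-1}\ge\frac s4(1-K\sigma)=\frac{3s}{16}.$$

(c) With $l$ as above, $r_v=1$ requires at least one of the following events:

- $E_1$: $o_l=i$, or $l<K$ and $o_{l+1}=i$;
- $E_2$: some non-true node on the path to $v$ has visible instruction $1$;
- $E_3$: $l<K$ and $\mu_l=1$.

Indeed, if none occurs, then $c_{il}=0$ and no instruction applied to it equals $1$. The three probabilities are at most $2/m$, $2Ks=1/(2m)$ and $s$, respectively.

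Define $E_1',E_2',E_3'$ likewise for $v'$, which belongs to a commodity $i'\ne i$. For all levels $j,j'$ we have $\Pr(o_j=i,\ o_{j'}=i')\le1/m^2$, because a change of owner requires a redraw. Hence $\Pr(E_1\cap E_1')\le4/m^2$. The events $E_2$ and $E_2'$ are independent of each other and of the owners. Therefore

$$\mathrm E(r_vr_{v'})\le\frac{4+1+1+1/4}{m^2}+2s.\qquad\square$$

**Proof of Theorem 3.1** Write $\langle\cdot\rangle$ for the average over the $n$ main arcs, and let

$$\eta=\frac1{2qm^2(32K)^q}.$$

Then $\eta\le s/64$, $\eta\le1/(4m)$ and $m^2\eta\le1$. The total number $N$ of tree nodes is at most $mB^{K+1}$.

Call an outcome *regular* if all the averages

$$\langle w\rangle,\quad\langle|w|+w^2\rangle,\quad\langle r_v\rangle,\quad\langle wr_v\rangle,\quad\langle r_vr_{v'}\rangle$$

are within $\eta$ of their expectations given the true paths. There are at most $3N^2$ of them. Each averages $n$ independent variables with range of length at most $2K^2$. By Hoeffding's inequality, the outcome is regular with probability at least $0.95$ when $n\ge2K^4\eta^{-2}\ln(120N^2)$. For a suitable $C_p$, this follows from the hypothesis on $n$.

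*The diameter.* Consider a regular outcome and a flow that uses one route per commodity. Parts (a) and (c) of Lemma 3.3 give

$$\langle f^2\rangle\le8+2m^2s+m^2\eta\le9+\frac m{2K}.$$

By convexity the bound holds for all feasible flows. Nonnegative flows satisfy $(f-f')^2\le f^2+f'^2$, and the bypasses contribute as much to a squared distance as the main arcs. Hence $D^2\le4n(9+m/(2K))$.

*The objective.* Attribute the method's final flow on each route to the first node of the commodity's tree that carries this route. Let $\omega$ be the total flow attributed to true leaves. A commodity could name a node at random according to its attributed flows, so Lemma 3.2 gives $\mathrm E\omega\le m/120$. By Markov's inequality, $\omega\le m/6$ with probability at least $0.95$.

It follows that there is a regular outcome for which $\omega\le m/6$ with probability at least $0.9$ over the method's own randomness. Fix this outcome. Whenever $\omega\le m/6$, Lemma 3.3(b) yields

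$$\langle w(f-1)\rangle\ge\frac{5m}6\cdot\frac{3s}{16}-(m+1)\eta\ge\frac{ms}8=\frac1{32K}. \tag{3.2}$$

Since $1<q/p\le2$, we have $\langle|w|^{q/p}\rangle\le\langle|w|+w^2\rangle\le1/m$. Hölder's inequality and (3.2) then give

$$\langle|f-1|^q\rangle\ge\frac{m^p}{(32K)^q}.$$

Lemma 3.3(a) gives $\langle f-1\rangle\ge-m\eta$. Applying (2.1) with $y=1$ and $d=p$, we conclude that

$$\langle f^q\rangle\ge1-qm\eta+\frac{m^p}{(32K)^q}\ge1+\frac{m^p}{2(32K)^q}.$$

As $T(\mathbf f)=n\langle f^q\rangle/q$, this is (3.1). □

The same instances apply to the min-max objective of [9]. If $m>32K$, then (3.2) and $\langle|w|\rangle\le1/m$ force some main arc to carry at least $1+m/(32K)$, although a maximal load of $1$ on the main arcs is feasible. Any fixed approximation ratio therefore requires $\Omega(m)$ rounds, whether or not the method is price-directive.

## 4 Methods that attain the bounds

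In this section the demands and route sets are arbitrary. Define

$$V(\mathbf x,\mathbf y)=T(\mathbf x)-T(\mathbf y)-\mathbf t(\mathbf y)^{\mathrm T}(\mathbf x-\mathbf y)\ge0 .$$

Suppose that $\mathbf y^+$ minimizes $\boldsymbol\pi^{\mathrm T}\mathbf y+\lambda V(\mathbf y,\mathbf y^-)$ over $\mathbf X_i$, where $\lambda>0$ and $\mathbf y^-\ge\mathbf 0$. Its optimality condition, tested at $\mathbf f_i^*$, is the standard three-point inequality

$$\boldsymbol\pi^{\mathrm T}\mathbf y^++\lambda V(\mathbf y^+,\mathbf y^-)\le\boldsymbol\pi^{\mathrm T}\mathbf f_i^*+\lambda V(\mathbf f_i^*,\mathbf y^-)-\lambda V(\mathbf f_i^*,\mathbf y^+). \tag{4.1}$$

The same inequality holds with a convex quadratic function in place of $T$ in the definition of $V$.

### 4.1 A parallel method for polynomial costs

The following method loads the demand in $k$ equal portions. Its subproblem uses a multiple of the separable function $\sum_iT(\mathbf f_i)$ of [15], with travel costs evaluated at a predicted flow. Such prediction is a known device in accelerated methods [4, 19]. The analysis below uses the nonnegativity of the flows to obtain the exponent $p+1$.

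Fix $0<\varepsilon\le1$, and put

$$\beta=(1+\varepsilon)^p,\qquad\kappa=\max_{1\le d\le p}m^d\Big(\frac2{k\varepsilon^2}\Big)^{d+1},\qquad\lambda=\frac{3q\kappa}\varepsilon,\qquad A_l=\varepsilon+\frac lk .$$

Start from $\mathbf y_i^0=\mathbf 0$ and $\mathbf F^0=\mathbf 0$, and write $\mathbf Y^l=\sum_i\mathbf y_i^l$. In round $l=1,\dots,k$, compute

$$\mathbf z^l=\frac{\mathbf F^{l-1}+\mathbf Y^{l-1}/k}{A_l},\qquad
\mathbf y_i^l\in\arg\min_{\mathbf y\in\mathbf X_i}\ \mathbf t(\mathbf z^l)^{\mathrm T}\mathbf y+k\lambda V(\mathbf y,\mathbf y_i^{l-1}),\qquad
\mathbf F^l=\mathbf F^{l-1}+\frac{\mathbf Y^l}k .$$

Commodity $i$ outputs the average of $\mathbf y_i^1,\dots,\mathbf y_i^k$. The total output flow is $\mathbf F^k$.

**Theorem 4.1** *For costs of degree $p$,*

$$T(\mathbf F^k)\le\Big[\beta^{2q+1}+\beta^2q\Big(\varepsilon+\frac{3\kappa}\varepsilon\Big)\Big]T^*.$$

*For $\varepsilon=1$ the factor is $O_p(1+m^p/k^{p+1})$. For $k\ge2\varepsilon^{-3}m^{p/(p+1)}$ it is $1+O_p(\varepsilon)$.*

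**Proof** Let $\tilde{\mathbf t}=\mathbf t-\mathbf t(\mathbf 0)$, and let $\tilde T$ be the corresponding objective. For $\alpha\ge1$ and $\mathbf x\ge\mathbf 0$, the form of the costs gives

$$\mathbf t(\alpha\mathbf x)\le\alpha^p\mathbf t(\mathbf x),\qquad T(\alpha\mathbf x)\le\alpha^qT(\mathbf x),\qquad\tilde{\mathbf t}(\mathbf x)^{\mathrm T}\mathbf x\le q\tilde T(\mathbf x).$$

Put $\mathbf x^l=\mathbf F^l/A_l$. Then $A_{l-1}(\mathbf x^l-\mathbf x^{l-1})=(\mathbf Y^l-\mathbf x^l)/k$, so convexity gives

$$A_lT(\mathbf x^l)-A_{l-1}T(\mathbf x^{l-1})\le\frac1k\big[T(\mathbf x^l)+\mathbf t(\mathbf x^l)^{\mathrm T}(\mathbf Y^l-\mathbf x^l)\big]. \tag{4.2}$$

Let $S=\sum_{l,i}V(\mathbf y_i^l,\mathbf y_i^{l-1})$. We have $\sum_iV(\mathbf f_i^*,\mathbf 0)\le\sum_iT(\mathbf f_i^*)\le T^*$. Summing (4.1) over rounds and commodities therefore yields

$$\frac1k\sum_l\mathbf t(\mathbf z^l)^{\mathrm T}\mathbf Y^l\le\frac1k\sum_l\mathbf t(\mathbf z^l)^{\mathrm T}\mathbf f^*+\lambda T^*-\lambda S. \tag{4.3}$$

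It remains to pass between $\mathbf z^l$ and $\mathbf x^l$. Define, componentwise, $\mathbf e^l=2|\mathbf Y^l-\mathbf Y^{l-1}|/(k\varepsilon^2)$. Apply the inequality $|\sum_i\delta_i|^{d+1}\le m^d\sum_i|\delta_i|^{d+1}$, and then (2.1), to each monomial of $\tilde T$. This gives

$$\sum_l\tilde T(\mathbf e^l)\le\kappa S. \tag{4.4}$$

Since $A_l\ge\varepsilon$, we have $(1+1/\varepsilon)|\mathbf x^l-\mathbf z^l|\le\mathbf e^l$. Hence, on every arc,

$$x\le\max\{(1+\varepsilon)z,\,e\},\qquad z\le\max\{(1+\varepsilon)x,\,e\}.$$

If $x\le(1+\varepsilon)z$, then $t(x)\le\beta t(z)$. Otherwise $x\le e$, so that $t(x)\le t(z)+\tilde t(e)$ and $Y^l/k\le F^l\le2x\le2e$. Summing over the arcs,

$$\frac1k\mathbf t(\mathbf x^l)^{\mathrm T}\mathbf Y^l\le\frac\beta k\mathbf t(\mathbf z^l)^{\mathrm T}\mathbf Y^l+2q\tilde T(\mathbf e^l). \tag{4.5}$$

In the same way, $t(z)\le\beta t(x)+\tilde t(e)$ on every arc. Distinguishing the cases $e\ge\varepsilon f^*$ and $e<\varepsilon f^*$ shows that $\tilde t(e)f^*\le\tilde t(e)e/\varepsilon+\varepsilon\tilde t(f^*)f^*$. Thus

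$$\mathbf t(\mathbf z^l)^{\mathrm T}\mathbf f^*\le\beta\,\mathbf t(\mathbf x^l)^{\mathrm T}\mathbf f^*+\frac q\varepsilon\tilde T(\mathbf e^l)+q\varepsilon T^*. \tag{4.6}$$

When (4.3)–(4.6) are combined, the coefficient of $S$ is $2q\kappa+\beta q\kappa/(\varepsilon k)-\beta\lambda$, which is nonpositive. We obtain

$$\frac1k\sum_l\mathbf t(\mathbf x^l)^{\mathrm T}\mathbf Y^l\le\frac1k\sum_l\mathbf t(\mathbf x^l)^{\mathrm T}(\beta^2\mathbf f^*)+\beta(q\varepsilon+\lambda)T^*.$$

Now sum (4.2), insert this bound, and use convexity:

$$(1+\varepsilon)\,T\Big(\frac{\mathbf F^k}{1+\varepsilon}\Big)\le T(\beta^2\mathbf f^*)+\beta(q\varepsilon+\lambda)T^*.$$

The left side is at least $T(\mathbf F^k)/\beta$, and $T(\beta^2\mathbf f^*)\le\beta^{2q}T^*$. This proves the main inequality.

For $\varepsilon=1$ we have $\kappa\le2+2^{p+1}m^p/k^{p+1}$. For $k\ge2\varepsilon^{-3}m^{p/(p+1)}$ we have $\kappa\le\varepsilon^2$. The last two claims follow. □

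### 4.2 Affine and Lipschitz continuous costs

Here known methods match Theorem 3.1 at every accuracy. Only the constants in their analysis need to be evaluated for $[\mathbf{TAP}]$.

**Theorem 4.2** *Let $k\ge1$. For costs of degree $1$ there is a $k$-round method with*

$$T(\mathbf f)-T^*\le\frac{4m}{(k+1)^2}\,T^*.$$

*For $L$-Lipschitz arc costs there is a $k$-round method with*

$$T(\mathbf f)-T^*\le2LD^2\min\Big\{\frac1{k+2},\frac m{(k+1)^2}\Big\}.$$

**Proof** Let $\|\mathbf x\|^2=\sum_aH_ax_a^2$, where $H_a$ is the slope of $t_a$ in the first case and $H_a=L$ in the second. Then $V(\mathbf x,\mathbf y)\le\frac12\|\mathbf x-\mathbf y\|^2$.

We use the accelerated scheme of [4]. With $\theta_l=2/(l+1)$ and $\mathbf x^0=\mathbf Y^0$, it reads

$$\mathbf z^l=(1-\theta_l)\mathbf x^{l-1}+\theta_l\mathbf Y^{l-1},\qquad
\mathbf y_i^l\in\arg\min_{\mathbf y\in\mathbf X_i}\mathbf t(\mathbf z^l)^{\mathrm T}\mathbf y+\frac{m\theta_l}2\|\mathbf y-\mathbf y_i^{l-1}\|^2,\qquad
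\mathbf x^l=(1-\theta_l)\mathbf x^{l-1}+\theta_l\mathbf Y^l .$$

Since $\theta_1=1$, the flow $\mathbf x^l$ is feasible for all $l\ge1$.

Put $R_l=\sum_i\|\mathbf f_i^*-\mathbf y_i^l\|^2$. Convexity, the bound $\|\mathbf Y^l-\mathbf Y^{l-1}\|^2\le m\sum_i\|\mathbf y_i^l-\mathbf y_i^{l-1}\|^2$ and (4.1) give

$$T(\mathbf x^l)-T^*\le(1-\theta_l)\big(T(\mathbf x^{l-1})-T^*\big)+\frac{m\theta_l^2}2(R_{l-1}-R_l).$$

Divide by $\theta_l^2$ and sum, using $(1-\theta_l)/\theta_l^2\le1/\theta_{l-1}^2$ for $l\ge2$. The result is $T(\mathbf x^k)-T^*\le2mR_0/(k+1)^2$.

In the affine case take $\mathbf y_i^0=\mathbf 0$. Nonnegativity of the flows gives $R_0\le\|\mathbf f^*\|^2\le2T^*$.

In the Lipschitz case take $\mathbf y_i^0\in\mathbf X_i$. Every signed sum $\sum_i\pm(\mathbf f_i^*-\mathbf y_i^0)$ is a difference of two feasible total flows. Averaging its squared norm over the signs gives $R_0\le LD^2$.

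The remaining bound $2LD^2/(k+2)$ is the guarantee for $k$ Frank-Wolfe iterations with step lengths $2/(l+2)$, $l=0,1,\dots$ [11, Theorem 1]. In both methods, the round spent on the starting flow is saved at the end, because the last subproblem solutions need not be published. □

By Section 2, all these methods can be run with messages of $|\mathcal A|(|\mathcal A|+1)$ bits. Conversely, the hypothesis of Theorem 3.1 holds for large $n$ whenever $b$ is polynomial in $|\mathcal A|=2n$. For $p=1$, that theorem has $L=1$ and gives

$$T(\mathbf f)-T^*\ge\frac{nm}{4096K^2}\ge\frac{LD^2\,m}{4096K(36K+2m)}.$$

We have therefore proved the following. For a randomized method, a guarantee is required to hold with probability at least $1/2$ on each instance.

**Corollary 4.1** *Consider the methods of Definition 2.1 with messages of length polynomial in $|\mathcal A|$, in the worst case over all networks and route sets with $m\ge2$ commodities. Let $k\ge1$.*

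(a) *For costs of degree $p$ and any fixed $\delta>0$, the number of rounds needed to guarantee $T(\mathbf f)\le(1+\delta)T^*$ is $\Theta_{p,\delta}(m^{p/(p+1)})$ as $m\to\infty$.*

(b) *For costs of degree $p$, the best guarantee on $T(\mathbf f)/T^*$ after $k$ rounds is $\Theta_p(1+m^p/k^{p+1})$.*

(c) *For costs of degree $1$, the best guarantee on $(T(\mathbf f)-T^*)/T^*$ after $k$ rounds is $\Theta(m/k^2)$.*

(d) *For $L$-Lipschitz costs, the best guarantee on $(T(\mathbf f)-T^*)/(LD^2)$ after $k$ rounds is $\Theta(\min\{1/k,\,m/k^2\})$.*

### 4.3 Gauss-Seidel type methods

The dependence on $m$ in part (a) is caused by simultaneity. To show this, we use sequential greedy loading, an idea familiar from online load balancing and multicommodity flow approximation [5, 8].

Start from $\mathbf W=\mathbf 0$. In sweep $l$, the commodities $i=1,\dots,m$ in turn choose

$$\mathbf y_i^l\in\arg\min_{\mathbf y\in\mathbf X_i}T\big((\mathbf W+\mathbf y)/l\big)$$

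and add $\mathbf y_i^l$ to $\mathbf W$. Let $\mathbf W^l$ be the value of $\mathbf W$ after sweep $l$. Then $\mathbf W^l/l$ is feasible.

**Theorem 4.3** *For costs of degree $p$ and any number of commodities,*

$$T(\mathbf W^k/k)\le\Big(1+O_p\Big(\frac{\ln(k+1)}k\Big)\Big)T^*.$$

**Proof** Let $\mathbf W'$ be the value of $\mathbf W$ just after commodity $i$ acts in sweep $l$. By convexity, the optimality of $\mathbf y_i^l$, and the monotonicity of the costs, this step increases $l\,T(\mathbf W/l)$ by at most

$$\mathbf t(\mathbf W'/l)^{\mathrm T}\mathbf y_i^l\le\mathbf t(\mathbf W'/l)^{\mathrm T}\mathbf f_i^*\le\mathbf t(\mathbf W^l/l)^{\mathrm T}\mathbf f_i^* .$$

Put $\mathbf x=\mathbf W^l/(l+1)$ and $\beta_l=(1+1/l)^p$. Summing over $i$ gives

$$l\,T(\mathbf W^l/l)-l\,T(\mathbf W^{l-1}/l)\le\beta_l\,\mathbf t(\mathbf x)^{\mathrm T}\mathbf f^*.$$

Convexity also gives $l\,T(\mathbf W^l/l)\ge l\,T(\mathbf x)+\mathbf t(\mathbf x)^{\mathrm T}\mathbf x$. Hence

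$$(l+1)\,T\Big(\frac{\mathbf W^l}{l+1}\Big)-l\,T\Big(\frac{\mathbf W^{l-1}}l\Big)\le T(\mathbf x)+\mathbf t(\mathbf x)^{\mathrm T}(\beta_l\mathbf f^*-\mathbf x)\le\beta_l^qT^*.$$

Summing over $l$ and rescaling yields $T(\mathbf W^k/k)\le(\beta_k/k)\sum_{l=1}^k\beta_l^q\,T^*$. The claim follows because $\beta_l^q=1+O_p(1/l)$. □

At fixed accuracy, one processor thus solves the problem with $O(m)$ single-commodity subproblems. By Corollary 4.1(a), giving each commodity its own processor reduces the worst-case number of consecutive steps only to order $m^{p/(p+1)}$.

## 5 Conclusions and further research

With private route sets, nonlinear subproblems and full parallelism cannot be combined without loss. For costs of degree $p$, every parallel decomposition method needs order $m^{p/(p+1)}$ rounds in the worst case to reach an accuracy that a bounded number of sequential sweeps achieves, and this order is attained. Measured by the quantities in the Frank-Wolfe bound, nonlinear separable subproblems begin to pay only when the number of rounds exceeds the number of commodities.

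The scope of the lower bound is limited in two ways. First, it needs large, private route sets. If a route set has a short description, for instance as all paths of a given subnetwork, then one message can transmit it, and a lower bound would have to restrict the computations as well. Second, the number of arcs is much larger than $m$ and grows with $k$. The result therefore does not conflict with asymptotic linear convergence on a fixed network. We have not tried to optimize the constants.

Three questions remain open. For $p>1$, our bounds do not determine how the number of rounds depends on a small relative error. It would be useful to know the answer when commodities outnumber arcs. Finally, the trade-off between the two extremes, in which only a prescribed number of commodities act in each round, is not known.
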